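# THE KIEFER–WOLFOWITZ PROBLEM FOR SYMMETRIC CONVEX REGRESSION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

A convex 1-Lipschitz function of $d$ variables is symmetric about its unknown minimum point, which lies in the unit ball. Its values can be observed, with errors of variance at most one, in the ball of radius $R\ge2$. The minimax error and the minimax regret after $n$ observations are determined for all $d\ge6$, $n\ge2$ and $R$, up to a factor of order $(\log n)^4$. Sections 1 and 2 give the procedure. Section 3 gives the lower bounds and shows that, without symmetry, the error rates obtained for large $R$ are unattainable.

## 0. Introduction and summary

The problem of Kiefer and Wolfowitz [1] is to find the extreme point $\Theta$ of an unknown regression function $M$ from noisy values of $M$ at successively chosen points $x_1,\dots,x_n$. Dupač [2] considered one variable, with $\Theta$ in a known interval and observations allowed in a longer one. He found that symmetry about $\Theta$ changes the rate. The mean square error of the procedure, in general of order $n^{-1/2}$ or $n^{-2/3}$, becomes almost $n^{-1}$ for a symmetric analytic $M$, because differences with a long span do not displace the solution.

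We ask what symmetry and a larger region of observation are worth when the number $d$ of variables is large. Let $M$ be convex, with minimum at $\Theta$. Two quantities are of interest:

1° the *error* $E[M(\hat x)-M(\Theta)]$ of the final estimate $\hat x$;

2° the *regret* $E\sum_{t\le n}[M(x_t)-M(\Theta)]$ incurred by the observations.

For general convex Lipschitz functions the following is known, apart from logarithms. Descent with random directions has error $d^{1/2}n^{-1/4}$ (Flaxman, Kalai and McMahan [3]). A second-order method has, for large $n$, error $d^{3/2}n^{-1/2}$ and regret $d^{3/2}n^{1/2}$ (Lattimore and György [5]; see also [6]). For a long time the best lower bound on the error was $dn^{-1/2}$ (Shamir [4]). Rajaraman [7] raised it to $d^{5/4}n^{-1/2}$, and the bound on the regret to $d^{4/3}n^{1/2}$. The recent paper [8] improves the general upper bound on the error, and reaches the exponent $5/4$ under a regularity condition on the shape of one sublevel set.

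The present paper closes both gaps for convex functions symmetric about $\Theta$, with no condition of smoothness or curvature. The class includes $\|x-\Theta\|_*$ for every unknown norm $\|\cdot\|_*$ not exceeding the Euclidean one. Suppose that $M$ is 1-Lipschitz, that $\|\Theta\|\le1$, that the errors have variance at most one, and that observations are allowed for $\|x\|\le R$, where $2\le R\le\infty$. Throughout, $d\ge6$, $n\ge2$ and $r=\min(R,\sqrt d)$. Put

$$\psi=\min\Big\{1,\ \frac{d^{1/2}}{n^{1/4}},\ \frac{d^{5/4}}{r^{1/2}n^{1/2}}\Big\},\qquad \psi^*=\min\Big\{1,\ \frac{d^{1/2}}{n^{1/4}},\ \frac{d^{4/3}}{r^{1/3}n^{1/2}}\Big\}.$$

We prove that **the minimax error is of order $\psi$ and the minimax regret of order $n\psi^*$**, up to a factor $(\log n)^4$ in the upper bounds (Theorems 2 and 3). For $n\ge d^{10/3}$ the extreme cases are:

| | error | regret |
|---|---|---|
| $R=2$ | $d^{5/4}n^{-1/2}$ | $d^{4/3}n^{1/2}$ |
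| $\sqrt d\le R\le\infty$ | $d\,n^{-1/2}$ | $d^{7/6}n^{1/2}$ |

Thus enlarging the region helps up to the radius $\sqrt d$, and by at most a logarithmic factor beyond it. The gain is due to symmetry: without it, the error for these $n$ is at least of order $d^{5/4}n^{-1/2}$ even when $R=\infty$ (Theorem 4). The minimax rates for general convex functions are not settled here, nor is the case of noise much smaller than the Lipschitz constant.

The first stage of our procedure is a variant of the method of [5]. The plan of adapting the metric at a level above the desired accuracy, and then finishing by plain descent, is also used in [8]. The new point is that, under symmetry, the metric can be learned while the distance from $\Theta$, measured in that metric, keeps its initial bound (Theorem 1). The lower bounds take from [7] the idea of a valley along a hidden subspace, studied through posterior Fisher information. What is added is the dependence on $R$, and a symmetric outer wall which yields the exponent $7/6$.

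The letter $K$ denotes positive absolute constants, not always the same. A prime denotes transposition. Norms are Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The vectors $g,\tilde g$ are independent and standard normal, and $\|h\|_2=(Eh(g)^2)^{1/2}$. By $[y]_{-B}^B$ we mean the point of $[-B,B]$ nearest to $y$. Besides standard properties of the normal law, two inequalities will be used.

*Freedman's inequality* [9]. If finitely many martingale differences are bounded by $b$, and their conditional variances have sum at most $v$, then their sum exceeds $\lambda>0$ with probability at most $\exp(-\lambda^2/(2v+2b\lambda))$.

*Hardy's inequality.* If $k\ge3$, $w_0\in\mathbb R^k$, and $\chi$ is Lipschitz with compact support in $\mathbb R^k$, then
$$\int\frac{\chi(w)^2}{\|w-w_0\|^2}\,dw\le\frac4{(k-2)^2}\int\|\nabla\chi\|^2\,dw .$$

## 1. A Kiefer–Wolfowitz method with a variable metric

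A procedure chooses each point from the earlier observations and from independent random numbers. We make three assumptions.

*Assumption (I):* $M$ is convex and 1-Lipschitz on $\mathbb R^d$, and attains its minimum at a point $\Theta$ with $\|\Theta\|\le1$.

*Assumption (II):* Observations are made only at points with $\|x\|\le R$. Given the past and the chosen point $x$, an observation has mean $M(x)$ and variance at most 1.

*Assumption (III):* $M(\Theta+z)=M(\Theta-z)$ for all $z$.

In this section let $n\ge d^2$, and set
$$L=\log n,\qquad p=16dL,\qquad D=8\sqrt p/r .$$
Note that $r\ge2$ and $D\ge32$. A pair $(x,S)$ is *admissible* if $\|x\|\le1$ and $S$ is a positive definite matrix with $\|S\|\le4/D$. For such a pair write
$$\varphi(z)=M(x+Sz),\qquad e=S^{-1}(x-\Theta),\qquad G(x,S)=E\varphi(g)-M(\Theta).$$
The function $\varphi$ is convex, 1-Lipschitz and symmetric about $-e$. The function $G(\cdot,S)$ is convex and symmetric about $\Theta$. With Jensen's inequality and (I), this gives
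$$M(x)-M(\Theta)\le G(x,S)\le2r,\qquad G(\Theta,S)\le G(x,S).\tag1$$

For $0<B\le\infty$, a *difference of level $B$* at $(x,S)$ is formed as follows. Draw $g$ and $\tilde g$. If $\|g\|^2\le p$ and $\|\tilde g\|^2\le p$, take observations $y,\tilde y$ at $x+Sg$ and $x+S\tilde g$, and put $Y=[y-\tilde y]_{-B}^B$. Otherwise take both observations at $x$ and put $Y=0$. The points used have norm at most $1+r/2\le R$. By (1), the two observations together have expected regret at most $4G(x,S)$.

**Lemma 1.** *If $\|h\|_2<\infty$, then $E[Y^2|h(g)|]\le K\|h\|_2$. If also $Eh(g)=0$, then*
$$\big|E[Yh(g)]-E[\varphi(g)h(g)]\big|\le K\Big(\frac1B+\frac1n\Big)\|h\|_2 .$$

*Proof.* Let $C$ be the event that $\|g\|^2>p$ or $\|\tilde g\|^2>p$. Since $E\exp(\|g\|^2/4)=2^{d/2}$, its probability is at most $Kn^{-4}$. Put $Y_0=y-\tilde y$ outside $C$ and $Y_0=\varphi(g)-\varphi(\tilde g)$ on $C$.

Given $g,\tilde g$, the variable $Y_0$ has mean $\varphi(g)-\varphi(\tilde g)$ and second moment $\mu\le2+(\varphi(g)-\varphi(\tilde g))^2$. Gaussian concentration for Lipschitz functions gives $E\mu^2\le K$. As $|Y|\le|Y_0|$, the first assertion follows from the Schwarz inequality.

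Next, $|Y-Y_0|\le Y_0^2/B+|Y_0|1_C$. The conditional mean of the right side is at most $\mu/B+\mu^{1/2}1_C$, whose $L^2$ norm is at most $K(1/B+1/n)$. Finally, $E[Y_0h(g)]=E[\varphi(g)h(g)]$ when $Eh(g)=0$. ∎

The gradient and the Hessian at $0$ of the convex function $z\mapsto E\varphi(z+g)$ are
$$c=E[\varphi(g)g],\qquad A=E[\varphi(g)(gg'-I)].$$
In particular $A$ is positive semidefinite. By symmetry, curvature in the direction of $\Theta$ is always accompanied by slope in that direction.

**Lemma 2.** *If $\|e\|\le D$, then*
$$c'e\ge0,\qquad e'Ae\le8LD\,c'e+D^2/n,\qquad G(x,S)\le c'e+\operatorname{tr}A .$$

*Proof.* Convexity gives $\varphi(g)-\varphi(-e)\le\nabla\varphi(g)'(e+g)$. Taking expectations and integrating by parts, we obtain the last inequality.

For the other two we may suppose $\delta=\|e\|>0$. Put $w=e/\delta$, and let $g_\perp$ be the component of $g$ orthogonal to $w$. The function $z\mapsto E\varphi(g_\perp+zw)$ of one variable is convex, 1-Lipschitz and symmetric about $-\delta$. Its second derivative is a positive measure $\nu$ of mass at most 2. If $\phi$ is the standard normal density, the function $f(t)=E\varphi(g+tw)$ therefore satisfies
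$$f'(-\delta)=0,\qquad f''(t)=\int\phi(z-t)\,\nu(dz),\qquad c'e=\delta f'(0),\qquad e'Ae=\delta^2f''(0).$$
Hence $c'e\ge0$.

Let $\ell=\sqrt{2L}$ and $t_0=\min(\delta,1/\ell)$. For $|z|\le\ell$ and $0\le t\le t_0$ we have $\phi(z+t)\ge\phi(z)/5$. The set $|z|>\ell$ contributes at most $2\phi(\ell)\le1/n$ to $f''(0)$. Consequently
$$f'(0)=\int_0^\delta f''(-t)\,dt\ge\frac{t_0}5\Big(f''(0)-\frac1n\Big).$$
Thus $e'Ae\le5\max(1,\ell\delta)\,c'e+\delta^2/n$, which implies the second inequality. ∎

We now define the approximation scheme. Let $1\le N\le n$ be an integer, let $\kappa\le1/32$ be a positive constant, and put
$$\alpha=\frac\kappa{L^2},\qquad B=\sqrt{\frac Nd},\qquad \eta=\frac{\alpha D}{\sqrt{dN}},\qquad \beta=\frac\eta{8LD}.$$
In this section and the next, $x_t$ denotes the iterate around which observations are taken. Start from $x_1=0$ and $P_1=\frac14D^2I$. At step $t\le N$ put $S_t=P_t^{-1/2}$, form a difference $Y_t$ of level $B$ at $(x_t,S_t)$ with first normal vector $g_t$, and set
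$$\Delta_t=\beta Y_t(g_tg_t'-I),\qquad P_{t+1}=P_t^{1/2}(I+\Delta_t)P_t^{1/2},\qquad x_{t+1}=\Pi(x_t-\eta Y_tS_tg_t).\tag2$$
Here $\Pi$ is the projection on the unit ball in the norm $(z'P_{t+1}z)^{1/2}$. If $P_{t+1}$ has an eigenvalue below $D^2/16$, it is then replaced by $P_1$.

The constants satisfy
$$\frac1n\le\frac1B,\qquad \frac\eta B=\frac{\alpha D}N,\qquad \frac\beta B\le\frac\alpha N,\qquad \eta B=\frac{\alpha D}d,\qquad \|\Delta_t\|\le\beta Bp=2\alpha\le\frac1{16}.\tag3$$
In particular all the $P_t$ are positive definite, and all the pairs $(x_t,S_t)$ are admissible.

**Theorem 1.** *Let (I), (II) and (III) hold, let $n\ge d^2$, and let $\kappa$ be a sufficiently small absolute constant. Then, with probability at least $1-K/n$,*
$$\|S_t^{-1}(x_t-\Theta)\|\le D\quad\text{for all }t\le N .$$
*Moreover,*
$$\frac1N\sum_{t=1}^NE\,G(x_t,S_t)\le KL^4\,\frac{d^{3/2}}{\sqrt N}.$$

*Remark.* The second bound has the order obtained in [5]. It is the first bound that we shall exploit: $D$ is of order $\sqrt{dL}/r$, and so only logarithmic when $R\ge\sqrt d$.

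*Proof.* Put $V_t=(x_t-\Theta)'P_t(x_t-\Theta)$. Let $\tau$ be the first $t\le N$ at which, before any replacement, $V_t>D^2$ or $P_t$ has an eigenvalue below $D^2/16$. If there is no such $t$, let $\tau=N+1$. The symbols $P_\tau,V_\tau$ denote values before replacement.

One-step estimates are made on the event $t<\tau$. In them $E_t$ is the expectation given the past, and the index $t$ is often omitted. Until the end of part 3°, the constants $K$ do not depend on $\kappa$.

1° *The distance.* Since $\Theta$ lies in the unit ball, $V_{t+1}\le(e-\eta Yg)'(I+\Delta)(e-\eta Yg)=V_t+X_t$, where
$$X_t=-2\eta Y\,e'g+\beta Y\big((e'g)^2-\|e\|^2\big)-2\eta\beta Y^2(\|g\|^2-1)\,e'g+\eta^2Y^2g'(I+\Delta)g .$$
Lemma 1 gives
$$E_tX_t\le-2\eta\,c'e+\beta\,e'Ae+K\Big(\frac{\eta D}B+\frac{\beta D^2}B+\eta\beta dD+\eta^2d\Big).$$
By Lemma 2, (3) and the equality $8LD\beta=\eta$,
$$E_tX_t\le-\eta\,c'e+K\alpha D^2/N\le-\eta\,c'e+D^2/(4N)\tag4$$
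for small $\kappa$. As $V_1\le D^2/4$ and $V_\tau\ge0$, it follows that
$$\eta\,E\sum_{t<\tau}c_t'e_t\le D^2/2 .\tag5$$

Write $e'g=\|e\|\zeta$ with $\zeta$ standard normal. By (3),
$$|X_t|\le\eta D|Y|\,h,\qquad h=3|\zeta|+|\zeta^2-1|+2\|g\|^2/d .$$
We have $h\le6p$ whenever $Y\ne0$, so that $|X_t|\le K\kappa D^2/L$. Also $Eh^4\le K$, so that $E_tX_t^2\le K\eta^2D^2\le K\kappa D^4/(LN)$ by Lemma 1.

If $V_\tau>D^2$, then by (4) the sum $\sum_{t<\tau}(X_t-E_tX_t)$ exceeds $D^2/2$. By Freedman's inequality this has probability at most $\exp(-L/(K\kappa))$, which is at most $1/n$ for small $\kappa$.

2° *The trace.* We have $\operatorname{tr}P_{t+1}=\operatorname{tr}P+\beta Y(g'Pg-\operatorname{tr}P)$. Integration by parts gives
$$E[\varphi(g)(g'Pg-\operatorname{tr}P)]=E[\nabla M(x+Sg)'P^{1/2}g]\le(\operatorname{tr}P)^{1/2}.$$
Since $\beta^2N\le1$, Lemma 1 yields, for small $\kappa$,
$$E_t\operatorname{tr}P_{t+1}\le(1+K\alpha/N)\operatorname{tr}P+\beta(\operatorname{tr}P)^{1/2}\le(1+2/N)\operatorname{tr}P+1 .$$
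Therefore
$$E\operatorname{tr}P_\tau\le K(\operatorname{tr}P_1+N)\le Kn^2 .\tag6$$

3° *The smallest eigenvalue.* Fix a unit vector $v$ and put $q_t(v)=4v'P_tv/D^2$, so that $q_1=1$. Then $q_{t+1}=q_t(1+\delta)$ with $\delta=\beta Y(\zeta^2-1)$, where now $\zeta$ is the component of $g$ along $P^{1/2}v$. By (3), $|\delta|\le1/2$ and $2p|\delta|\le(\zeta^2+1)/8$. Taylor's formula gives
$$(1+\delta)^{-p}\le1-p\delta+4p^2\delta^2\exp\big((\zeta^2+1)/8\big).$$
As $A$ is positive semidefinite, Lemma 1 gives $E_t\delta\ge-K\beta/B$. The same lemma bounds the expectation of the last term by $Kp^2\beta^2$. Hence $E_t(1+\delta)^{-p}\le1+K\alpha p/N$, and $Eq_\tau^{-p}\le(3/2)^p$ for small $\kappa$. So the event $q_\tau(v)<1/2$ has probability at most $(3/4)^p\le n^{-4d}$.

Take a net of mesh $1/(5n^2)$ on the unit sphere, with at most $(11n^2)^d$ points. If $\operatorname{tr}P_\tau\le n^4$, the function $q_\tau^{1/2}$ is $n^2$-Lipschitz. An eigenvalue of $P_\tau$ below $D^2/16$ then forces $q_\tau^{1/2}<0.7$, hence $q_\tau<1/2$, at some point of the net. Together with (6) and part 1°, this shows that
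$$\Pr(\tau\le N)\le K/n .$$
The first assertion is proved. We now fix $\kappa$.

4° *The determinant.* Since $\log\det(I+\Delta)\ge\operatorname{tr}\Delta-\|\Delta\|_F^2$, Lemma 1 gives
$$E_t\log\det P_{t+1}-\log\det P_t\ge\beta\operatorname{tr}A-K\big(\beta\sqrt d/B+\beta^2d^2\big)\ge\beta\operatorname{tr}A-Kd/N .$$
Now $\det P_1\ge1$, while $E\log\det P_\tau\le KdL$ by (6) and Jensen's inequality. Thus $\beta E\sum_{t<\tau}\operatorname{tr}A_t\le KdL$. Combining this with (5), Lemma 2 and (1), we get
$$\frac1N\sum_{t=1}^NEG(x_t,S_t)\le\frac{D^2}{2\eta N}+\frac{KdL}{\beta N}+\frac{Kr}n\le KL^4\frac{d^{3/2}}{\sqrt N}.\qquad∎$$

## 2. Upper bounds for the error and the regret

We now freeze the metric and shorten the span. Let $n\ge d^2$ and $1\le N\le n/4$, and put
$$m=\lfloor n/2\rfloor-N,\qquad s=\min\Big(r,\frac{d^{3/2}}{\sqrt N}\Big),\qquad w=\frac d{r\sqrt n},\qquad \rho=\sqrt{\frac ws},\qquad \gamma=\frac D{\sqrt{dm}} .$$
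Then $m\ge n/5$ and $\rho\le1$.

Run (2) for $N$ steps, and let $(z_1,S)$ be one of the pairs $(x_t,S_t)$, $t\le N$, chosen uniformly at random. For $t=1,\dots,m$ form a new difference $Y_t$ of level $\infty$ at $(z_t,\rho S)$, with first normal vector $g_t$, and set
$$z_{t+1}=\Pi(z_t-\gamma Y_tSg_t).\tag7$$
Here $\Pi$ is the projection on the unit ball in the norm $\|S^{-1}z\|$. The estimate $\hat x$ is the mean of $z_1,\dots,z_m$. If $n$ is odd, the remaining observation is made at $0$.

**Theorem 2.** *Let $d\ge6$, $n\ge2$ and $2\le R\le\infty$. There is a procedure whose error is at most $K(\log n)^4\psi$, and a procedure whose regret is at most $K(\log n)^4n\psi^*$, whenever (I), (II) and (III) hold.*

*Remark.* For $n\ge d^2$ the two procedures differ only in the choice of $N$. They depend on $n$, $d$ and $R$ alone.

*Proof.* If $n<d^2$, then $\psi=\psi^*=1$, and it suffices to stay at the point $0$. Let $n\ge d^2$, and put
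$$e_t=S^{-1}(z_t-\Theta),\qquad \Gamma_t=G(z_t,\rho S)-G(\Theta,\rho S).$$
By (1), $0\le\Gamma_t\le2r$. Integration by parts and the convexity of $G(\cdot,\rho S)$ give
$$E_t[M(z_t+\rho Sg)\,g'e_t]=\rho\,\nabla_xG(z_t,\rho S)'(z_t-\Theta)\ge\rho\Gamma_t .$$
By (7) and Lemma 1,
$$E_t\|e_{t+1}\|^2\le\|e_t\|^2-2\gamma\rho\Gamma_t+\frac{K\gamma\|e_t\|}n+K\gamma^2d\le\Big(1+\frac1n\Big)\|e_t\|^2-2\gamma\rho\Gamma_t+\frac{KD^2}m .$$

Condition on a pair $(z_1,S)$ with $\|e_1\|\le D$. The last inequality shows first that $E\|e_t\|^2\le KD^2$ for $t\le m$. Summing it, we then obtain
$$\frac1m\sum_{t=1}^mE\Gamma_t\le\frac{KD^2}{\gamma\rho m}\le\frac{K\sqrt L\,w}\rho .$$
By Theorem 1, the event $\|e_1\|>D$ adds at most $Kr/n\le Kw$ to the unconditional mean.

Convexity and (1) give $G(\Theta,\rho S)\le\rho G(\Theta,S)\le\rho G(z_1,S)$. By Theorem 1 and (1), $EG(z_1,S)\le KL^4s$. Hence
$$\frac1m\sum_{t=1}^mEG(z_t,\rho S)\le KL^4\Big(\frac w\rho+\rho s\Big)\le KL^4\sqrt{ws}.\tag8$$

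The error of $\hat x$ is at most the left side of (8). For $N=\lfloor n/4\rfloor$ we have
$$ws\le K\min\Big(\frac d{\sqrt n},\frac{d^{5/2}}{rn}\Big)=K\psi^2,$$
which proves the first assertion.

The regret of the two stages together is at most $KL^4(Ns+n\sqrt{ws})$. For $N=1$ this is at most $KL^4d^{1/2}n^{3/4}$. For $N=\lfloor\frac14nd^{-1/3}r^{-2/3}\rfloor$, which is at least 1, the bound $s\le d^{3/2}N^{-1/2}$ shows that both $Ns$ and $n\sqrt{ws}$ are at most $Kd^{4/3}r^{-1/3}\sqrt n$. The better of these two choices proves the second assertion. ∎

## 3. Lower bounds

In this section the errors $\xi_t=y_t-M(x_t)$ are independent and standard normal, and $x_t$ is again the point of the $t$-th observation. Let $k=\lfloor d/2\rfloor\ge3$ and write $x=(a,b)$ with $a,b\in\mathbb R^k$. If $d$ is odd, the last coordinate is ignored.

Fix $0<\varepsilon\le1$ and $0<\omega\le1$. The unknown parameters are a $k\times k$ matrix $W$ with $\|W\|\le\omega$ and a vector $u$ with $\|u\|\le\frac12$. Put
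$$T=\|b-Wa\|,\qquad q=\|a\|^2-2a'u+1=\|a-u\|^2+1-\|u\|^2,$$
$$F_1=(T^2+\varepsilon^2q)^{1/2},\qquad F_2=(\|b-Wu\|^2+\omega^2q)^{1/2}.$$
Note that $q\ge\frac34\|a\|^2$. The functions $F_1$ and $F_2$ are convex in $x$ and symmetric about $\Theta=(u,Wu)$. Their Lipschitz constants are at most $\sqrt3$ and $1$. We take
$$M=\tfrac14\max(F_1,H),$$
where the *wall* $H$ is one of
$$H_0=0,\qquad H_1=4F_2-4\omega\sqrt k,\qquad H_2=4\|x\|-4 .$$
The wall $H_0$ will be used only with $R<\infty$, and $H_1$ only with $\varepsilon\le\omega$.

In each case $H(\Theta)\le0$. So (I) holds, and
$$M(x)-M(\Theta)\ge\tfrac14\big(F_1(x)-F_1(\Theta)\big)\ge\tfrac14(T-\varepsilon).\tag9$$
For $H_0$ and $H_1$, assumption (III) holds as well.

For fixed $x$, the value $M(x)$ is Lipschitz in $(W,u)$. At almost every parameter its gradient is that of a function attaining the maximum. We call $x$ *inner* if this function is $F_1$, and *outer* otherwise. At an inner point
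$$\nabla_WM=-\frac{(b-Wa)a'}{4F_1},\qquad \nabla_uM=-\frac{\varepsilon^2a}{4F_1}.\tag{10}$$

For $H_0$ all points are inner. For $H_2$ the gradients vanish at outer points, and inner points have $\|x\|\le3$, because $F_1\le1+\sqrt3\|x\|$.

For $H_1$ we have $F_1\le3F_2$. Inner points therefore satisfy $F_2\le4\omega\sqrt k$, and so $\|a\|\le5\sqrt k$. Outer points satisfy $F_2\ge\omega\sqrt k$, and there
$$\nabla_WM=-\frac{(b-Wu)u'}{F_2},\qquad \nabla_uM=-\frac{W'(b-Wu)+\omega^2a}{F_2}.\tag{11}$$
These two gradients have Frobenius norms at most $\frac12$ and $3\omega$.

We make $W$ and $u$ independent and random. For $W$, take the density of independent centred normal entries with variance $\omega^2/(25k)$. Multiply it by the square of the piecewise linear function of $\|W\|$ which equals 1 up to $4\omega/5$ and 0 from $\omega$ on, and normalize. For $u$ do the same with variance $1/(64k)$ and thresholds $1/4$ and $1/2$. Under the normal laws $E\|W\|\le2\omega/5$ and $E\|u\|\le1/8$, so both normalizing integrals are at least $1/2$. From now on, errors and regrets are averaged over this prior.

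Let $\mathcal F_t$ be generated by the random numbers of the procedure and the first $t$ observations. The posterior density is $\chi_t^2$, where $\chi_t$ is Lipschitz with compact support. Let $Z_t$ and $z_t$ be the gradients of $\log\chi_t^2$ with respect to $W$ and $u$, taken at the true parameter. Differentiating the prior, we find an absolute constant $K_1\ge1$ such that
$$E\|Z_0\|_F^2\le K_1k^3/\omega^2,\qquad E\|z_0\|^2\le K_1k^2 .$$
Bayes' formula gives
$$Z_{t+1}=Z_t+\xi_{t+1}\nabla_WM(x_{t+1}),\qquad z_{t+1}=z_t+\xi_{t+1}\nabla_uM(x_{t+1}).\tag{12}$$

Next we discard the directions in which $W$ has become well known, by the device of Cuculescu [10]. Put
$$J_t=E[Z_t'Z_t\mid\mathcal F_t],\qquad \Lambda=8K_1k^2/\omega^2,\qquad Q_{-1}=I .$$
Regard $Q_{t-1}J_tQ_{t-1}$ as an operator on the range of $Q_{t-1}$. Let $Q_t$ be the orthogonal projection on the span of its eigenvectors with eigenvalues at most $\Lambda$. The kernels $\mathcal L_t$ of the $Q_t$ increase with $t$.

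Let $\tilde Q_t$ be the orthogonal projection with kernel $\mathcal L_t+W'W\mathcal L_t$. It is a function of $W$ and the data, decreases with $t$, and satisfies $\tilde Q_t\le Q_t$. Put
$$I_W=\sum_{t=0}^{n-1}E\|\nabla_WM(x_{t+1})\,Q_t\|_F^2,\qquad I_u=\sum_{t=0}^{n-1}E\|\tilde Q_t\nabla_uM(x_{t+1})\|^2 .$$
In terms with index $t$, the quantities $a$, $b$ and $T$ refer to the point $x_{t+1}$.

**Lemma 3.** *For every procedure and every $t<n$, with $0/0$ read as $0$,*
$$E\big[\|Q_ta\|^2/T^2\mid\mathcal F_t\big]\le K/\omega^2,\qquad \omega\|Q_ta\|\le K\,E[T\mid\mathcal F_t].\tag{13}$$
*If $I_W\le k^3/\omega^2$, then every estimate has error at least $\varepsilon/\big(K(1+I_u/k^2)\big)$.*

*Proof.* 1° We may suppose $Q_ta\ne0$. Put $v=Q_ta/\|Q_ta\|$, and write $W=wv'+W_0$ with $w=Wv$. Then
$$b-Wa=(b-W_0a)-\|Q_ta\|\,w .$$
Apply Hardy's inequality to $\chi_t$ as a function of $w$, and integrate over $W_0$ and $u$. This gives
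$$E\big[\|Q_ta\|^2/T^2\mid\mathcal F_t\big]\le\frac{v'J_tv}{(k-2)^2}\le\frac\Lambda{(k-2)^2}\le\frac K{\omega^2}.$$
The second inequality in (13) follows from the first by Jensen's inequality.

2° Since $\xi_{t+1}$ is independent of $\mathcal F_t$ and of the parameters, (12) gives
$$E\operatorname{tr}(Q_tJ_{t+1})=E\operatorname{tr}(Q_tJ_t)+E\|\nabla_WM(x_{t+1})Q_t\|_F^2 .$$
By construction,
$$\operatorname{tr}(Q_{t-1}J_t)-\operatorname{tr}(Q_tJ_t)\ge\Lambda(\dim\mathcal L_t-\dim\mathcal L_{t-1}).$$
Summing, we get $\Lambda E\dim\mathcal L_n\le K_1k^3/\omega^2+I_W$. Under the hypothesis on $I_W$, it follows that $E\dim\mathcal L_n\le k/4$. Hence $E\operatorname{tr}\tilde Q_n\ge k/2$.

3° In the same way,
$$E\|\tilde Q_{t+1}z_{t+1}\|^2\le E\|\tilde Q_tz_{t+1}\|^2=E\|\tilde Q_tz_t\|^2+E\|\tilde Q_t\nabla_uM(x_{t+1})\|^2,$$
so that $E\|\tilde Q_nz_n\|^2\le K_1k^2+I_u$.

Given an estimate $\hat x=(\hat a,\hat b)$, let $\hat u$ be the projection of $\hat a$ on the ball of radius $\frac12$. As in the van Trees inequality [11], integrate by parts in $u$, with $W$ and the data fixed. We obtain
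$$\frac k2\le E\operatorname{tr}\tilde Q_n=E\big[(\hat u-u)'\tilde Q_nz_n\big]\le\big(E\|\hat u-u\|^2\big)^{1/2}(K_1k^2+I_u)^{1/2}.$$
Finally, $\|\hat u-u\|\le\min(1,\|\hat a-u\|)$. The first inequality in (9) therefore gives $M(\hat x)-M(\Theta)\ge\varepsilon\|\hat u-u\|^2/10$. ∎

By (10) and (13),
$$\text{the inner points contribute at most }Kn\varepsilon^4/\omega^2\text{ to }I_u.\tag{14}$$

**Theorem 3.** *Let $d\ge6$, $n\ge2$ and $2\le R\le\infty$, and let the errors be independent and standard normal. For every procedure observing only in $\|x\|\le R$ there is a function satisfying (I) and (III) for which the error is at least $\psi/K$. There is also such a function for which the regret is at least $n\psi^*/K$.*

*Proof.* It suffices to bound the averages over the prior.

1° *The error for $R\le\sqrt d$.* Use $H_0$, with
$$\omega=\min\Big(1,\frac{k^{3/2}}{R\sqrt n}\Big),\qquad \varepsilon^2=\min\Big(1,\frac{k\omega}{\sqrt n}\Big).$$
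By (10), $I_W\le nR^2\le k^3/\omega^2$. By (14), $I_u\le Kk^2$. Lemma 3 shows that the error is at least $\varepsilon/K\ge\psi/K$.

2° *The error for $R>\sqrt d$.* Use $H_1$, with $\omega=\varepsilon=\frac12\min(1,k/\sqrt n)$. Inner points have $\|a\|\le5\sqrt k$, so (10) and (11) give $I_W\le2nk\le k^3/\omega^2$. By (11) and (14), $I_u\le Kn\omega^2\le Kk^2$. Again the error is at least $\varepsilon/K\ge\psi/K$.

3° *The regret.* By convexity, the regret is at least $n$ times the error of the mean of $x_1,\dots,x_n$. This settles the case $n<k^2$, in which $\psi=\psi^*=1$.

For $n\ge k^2$ put
$$\varepsilon_0=\min\Big(1,\ \frac{k^{1/2}}{n^{1/4}},\ \frac{k^{4/3}}{r^{1/3}n^{1/2}}\Big),\qquad \omega=\frac{\varepsilon_0^2\sqrt n}k,\qquad \varepsilon=\kappa_0\varepsilon_0,$$
where $\kappa_0\le1$ is a small absolute constant. Since $r\le k$, we have
$$\varepsilon\le\omega\le1,\qquad n\varepsilon^4\le k^2\omega^2,\qquad rn\varepsilon\omega\le\kappa_0k^3 .\tag{15}$$
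Use $H_0$ if $R\le\sqrt d$, and $H_1$ otherwise. In the second case $r\ge\sqrt k$, and hence also
$$n\varepsilon\omega\le k^{5/2},\qquad n\omega^2\le k^{8/3}.\tag{16}$$

If the regret exceeds $n\varepsilon$, there is nothing to prove. Otherwise (9) and (13) give
$$\sum_{t<n}ET\le5n\varepsilon,\qquad \omega\sum_{t<n}E\|Q_ta\|\le Kn\varepsilon,\tag{17}$$
with $K$ independent of $\kappa_0$.

In both cases inner points have $\|a\|\le5r$. By (10), (17) and (15), they contribute to $I_W$ at most
$$5r\sum_{t<n}E\|Q_ta\|\le\frac{Krn\varepsilon}\omega\le\frac{k^3}{2\omega^2}$$
if $\kappa_0$ is small. Outer points occur only with $H_1$. By (11) and (16) they contribute at most $n/4\le k^3/(2\omega^2)$. Thus $I_W\le k^3/\omega^2$.

It remains to bound $I_u$. By (14) and (15), the inner points contribute at most $Kk^2$. At an outer point write
$$b-Wu=(b-Wa)+WQ_ta+W(I-Q_t)a-Wu .$$
By the definition of $\tilde Q_t$, we have $\tilde Q_tW'W(I-Q_t)=0$. Since $F_2\ge\omega\sqrt k$, formula (11) gives
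$$\|\tilde Q_t\nabla_uM\|\le\min\Big(3\omega,\ \frac{T+2\omega\|Q_ta\|}{\sqrt k}+\frac\omega{\sqrt k}\Big).$$
Consequently
$$\|\tilde Q_t\nabla_uM\|^2\le\frac{6\omega\,(T+2\omega\|Q_ta\|)}{\sqrt k}+\frac{2\omega^2}k .$$
By (17) and (16), the outer points contribute at most $Kn\varepsilon\omega/\sqrt k+2n\omega^2/k\le Kk^2$.

So $I_u\le Kk^2$. By Lemma 3, the mean of $x_1,\dots,x_n$ has error at least $\varepsilon/K$. The regret is therefore at least $n\varepsilon/K\ge n\psi^*/K$. ∎

Finally we drop the symmetry. The bound below has the order found in [7]. We include it because it shows that the improvement with $R$ in Theorem 2 requires assumption (III).

**Theorem 4.** *Let $d\ge6$, $n\ge2$ and $R=\infty$, and let the errors be independent and standard normal. For every procedure there is a function satisfying (I) for which the error is at least*
$$\frac1K\min\Big\{1,\ \frac{d^{1/2}}{n^{1/4}},\ \frac{d^{5/4}}{n^{1/2}}\Big\}.$$

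*Proof.* Use $H_2$, and choose $\omega$ and $\varepsilon$ as in part 1° of the preceding proof, with 3 in place of $R$. Only inner points contribute to $I_W$ and $I_u$, and they satisfy $\|a\|\le3$. Hence $I_W\le9n\le k^3/\omega^2$, and $I_u\le Kk^2$ by (14). Lemma 3 gives the assertion. ∎

## REFERENCES

(COLT: Proceedings of the Conference on Learning Theory)

[1] *J. Kiefer, J. Wolfowitz*: Stochastic estimation of the maximum of a regression function, Ann. Math. Statist. 23 (1952), 462–466.

[2] *V. Dupač*: Notes on stochastic approximation methods, Czechoslovak Math. J. 8 (1958), 139–149.

[3] *A. D. Flaxman, A. T. Kalai, H. B. McMahan*: Online convex optimization in the bandit setting: gradient descent without a gradient, Proc. ACM–SIAM Symposium on Discrete Algorithms (2005), 385–394.

[4] *O. Shamir*: On the complexity of bandit and derivative-free stochastic convex optimization, COLT (2013).

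[5] *T. Lattimore, A. György*: A second-order method for stochastic bandit convex optimisation, COLT (2023).

[6] *H. Fokkema, D. van der Hoeven, T. Lattimore, J. J. Mayo*: Online Newton method for bandit convex optimisation, COLT (2024).

[7] *N. Rajaraman*: The price of hidden curvature, arXiv preprint (2026), and its later versions.

[8] Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body, arXiv:2612.49284.

[9] *D. A. Freedman*: On tail probabilities for martingales, Ann. Probab. 3 (1975), 100–118.

[10] *I. Cuculescu*: Martingales on von Neumann algebras, J. Multivariate Anal. 1 (1971), 17–27.

[11] *R. D. Gill, B. Y. Levit*: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, Bernoulli 1 (1995), 59–79.
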